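# The Critical Prior-Mass Radius for Bayesian Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Yu, Littman and Konidaris (2022) bound the sample complexity of Bayesian lifelong reinforcement learning by a multiple of the *prior-mass radius*, a KL measure of how well the transferred prior fits the new task. We show that the worst-case dependence on this radius is a jump, and we locate it. For finite MDPs with known rewards, discount $\gamma\ge1/2$ and small $\epsilon(1-\gamma)$, the critical radius is
$$d^*=\frac{\epsilon^2}{2\big(\sum_{t\ge1}\gamma^t\sqrt t\big)^2}\;\sim\;\frac2\pi\,\epsilon^2(1-\gamma)^3\qquad(\gamma\to1).$$
Up to $d^*$, a learner can be $\epsilon$-optimal at every step. At $(1+\eta)d^*$, every learner has $\Omega_\eta(SA/(\epsilon^2(1-\gamma)^3))$ suboptimal steps in the worst case, once $S$ and $A$ exceed a constant depending on $\eta$. We find two further sharp thresholds. If the KL ball around the task is guaranteed only prior mass $m\le1/2$, bounds independent of $S$ and $A$ end at $d^*/4$, and the complexity is nearly linear in $S$ from there to $d^*$. If the prior equals the task distribution, the jump moves to $4d^*$ as $\epsilon\to0$.

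## 1 Introduction

A lifelong learner uses earlier tasks to shorten its exploration of the next one. A Bayesian way to do this is to summarize the earlier tasks in a distribution over transition models and use it as the next prior. How accurate must this prior be to guarantee a saving, and how does the saving grow as the prior improves?

Fu et al. [1] study these questions for BLRL, a lifelong version of the BOSS algorithm [2]. Their Proposition 4.4 bounds the number of suboptimal steps on a new task by
$$\tilde O\!\left(\frac{S^2A^2\,d_\Pi}{\delta\,\epsilon^3(1-\gamma)^6}\right),\tag{1}$$
where $d_\Pi$ is the prior-mass radius of the prior $\Pi$. This suggests that halving the radius halves the cost of exploration.

We determine what the radius can guarantee to any learner, for known rewards, $\gamma\ge1/2$, small $\epsilon(1-\gamma)$ and sufficiently large $S,A$.

**1)** The minimax number of suboptimal steps jumps at $d^*$ from zero to at least order $SA/(\epsilon^2(1-\gamma)^3)$, the order of the classical lower bound without a prior. Hence no learner satisfies (1) at all radii.

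**2)** The radius ties the size of a KL ball to its prior mass. When the two are separated and the mass is at most $1/2$, there are three phases. Dependence on the number of states begins at $d^*/4$, and dependence on the number of actions begins at $d^*$.

**3)** Learning the task distribution perfectly multiplies the critical radius by four, in the limit $\epsilon\to0$.

All the lower bounds use one family of Markov chains, which makes Pinsker's inequality nearly tight throughout the effective horizon. Its number of states does not grow with that horizon.

## 2 Background

An MDP has $S$ states, $A$ actions, a known reward $R(s,a)\in[0,1]$, a discount $\gamma\in[1/2,1)$ and an unknown transition model $q$. We call $q_{s,a}=q(\cdot\mid s,a)$ a *row*. Put $H=1/(1-\gamma)$ and $\bar\epsilon=\epsilon(1-\gamma)$.

Let $\mathcal F_t$ contain the history and the learner's random choices up to and including the action $a_t$. The learner's value is $V_t=\mathbb E[\sum_{r\ge0}\gamma^rR(s_{t+r},a_{t+r})\mid\mathcal F_t]$. Step $t$ is a *mistake* if $V_t<V_q^*(s_t)-\epsilon$. Appendix D treats the variant in which $a_t$ is left out of $\mathcal F_t$.

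Write $D(q\|p)=\max_{s,a}\mathrm{KL}(q_{s,a}\|p_{s,a})$. A prior $\Pi$ is *$(d,m)$-close* to $q$ if
$$\Pi\{p:D(q\|p)\le d\}\ge m.$$
The prior-mass radius of [1] is
$$d_\Pi(q)=\inf\{d:\ d\ge-\ln\Pi\{p:D(q\|p)\le d\}\}.$$
By right-continuity, $d_\Pi(q)\le d$ exactly when $\Pi$ is $(d,e^{-d})$-close to $q$. The definition in [1] leaves the state–action pair implicit and can also be read row by row. Theorem 4.1 holds under both readings.

Let $N(d,m)$ be the least $N$ with the following property. For every reward function, start state and prior, some learner makes at most $N$ mistakes with probability at least $1-\delta$ on every $q$ to which the prior is $(d,m)$-close. The learner may know everything except $q$. Put $N(d)=N(d,e^{-d})$.

Throughout, $T$ is an independent geometric time with $\Pr(T\ge t)=\gamma^t$. Define
$$G=\sum_{t\ge1}\gamma^t\sqrt t=H\,\mathbb E\sqrt T,\qquad d^*=\frac{\epsilon^2}{2G^2}.$$
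Since $\mathbb ET=\gamma H$ and $\mathbb ET^2=\gamma(1+\gamma)H^2$, the Jensen and Hölder inequalities give $\sqrt H\ge\mathbb E\sqrt T\ge(\mathbb ET)^{3/2}(\mathbb ET^2)^{-1/2}\ge\sqrt{H/6}$. Thus
$$H^3/6\le G^2\le H^3,\qquad \epsilon^2/(2H^3)\le d^*\le3\epsilon^2/H^3.\tag{2}$$
As $\gamma\to1$, $GH^{-3/2}\to\int_0^\infty e^{-x}\sqrt x\,dx=\sqrt\pi/2$, which gives the constant $2/\pi$.

We use one published RL guarantee. With no prior, MoRMax [3] makes $\tilde O(SA/(\epsilon^2(1-\gamma)^6))$ mistakes with probability at least $1-\delta$. Here $\tilde O$ hides logarithms of $S,A,H,1/\epsilon$ and $1/\delta$.

## 3 Related work

One line of work studies imperfect priors. Fu et al. [1] combine the analysis of BOSS [2] with Zhang's posterior bounds [4], and give no lower bound. Simchowitz et al. [5] bound the sensitivity of Thompson sampling and related algorithms to a total-variation change in the prior. Our question concerns the best possible learner.

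A second line studies a single approximate model. The closest work is by Feng, Yin and Yang [6], who assume a generative model and an error bound in total variation. They exhibit cases where the approximate model makes learning unnecessary and cases where it saves nothing, but do not determine a sharp worst-case boundary. Jiang [7] shows that one wrong row can make a model useless. Lobel and Parr [8] give the exact simulation lemma for $L_1$ error. Without a prior, Lattimore and Hutter [9] prove a lower bound of order $SA/(\epsilon^2(1-\gamma)^3)$. We borrow their use of a waiting state.

A third line studies finite model classes. Lattimore, Hutter and Sunehag [10] obtain $\tilde O(K/(\epsilon^2(1-\gamma)^3))$ mistakes when one of $K$ general environments is correct. For MDPs, Proposition 4.6 keeps this rate under misspecification up to the optimal threshold. Pairwise comparison of misspecified hypotheses appears in agnostic KWIK learning [11] and in disagreement-based regression [12]. The latter paper leaves the best approximation constant in its setting open.

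We also use several classical ideas: the Le Cam–Birgé tests between convex sets [13], stopping of the Hellinger process [14], the parabolic martingale with $|M_t|=\sqrt t$ [15], moment matching [16], and the exchangeability argument of scenario optimization [17].

## 4 Exploration with a Transferred Prior

A KL error of $d$ per transition changes a value by at most
$$\Delta(d)=G\sqrt{d/2}=\tfrac\epsilon2\sqrt{d/d^*}.$$
Depending on what is known about the prior, a learner pays this error once, twice or four times. The thresholds $4d^*$, $d^*$ and $d^*/4$ solve $\Delta=\epsilon$, $2\Delta=\epsilon$ and $4\Delta=\epsilon$. Most of the work lies in showing that none of these payments can be reduced.

### 4.1 Threshold Analysis

Fix $\eta\in(0,1)$. Below, $c$ and $C$ are sufficiently small and sufficiently large positive constants that depend only on $\eta$.

**Theorem 4.1.** *Let $\delta\le1/2$.*

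*(a) If $\bar\epsilon\le1/2$ and $d\le d^*$, then $N(d)=0$.*

*(b) If $\bar\epsilon\le c$, $S,A\ge C$ and $d\ge(1+\eta)d^*$, then*
$$N(d)\ge\frac{c\,SA}{\epsilon^2(1-\gamma)^3}.$$
*The hard prior has finite support and gives positive mass to the true model.*

In particular, posterior consistency, which [1] assumes, does not remove the lower bound.

**Corollary 4.2.** *No learner satisfies (1) with probability $1-4\delta$ for all priors. This holds whether the accuracy is $4\epsilon(1-\gamma)^2$, as printed in [1], or $4\epsilon$.*

*Proof.* Fix $\gamma=\eta=1/2$, $\delta=1/8$ and large $S,A$. Apply Theorem 4.1(b) at the required accuracy, with failure probability $1/2$ and $d=3d^*/2=\Theta(\epsilon^2)$. As $\epsilon\to0$, (1) is $\tilde O(1/\epsilon)$, while the lower bound is $\Omega(1/\epsilon^2)$. ∎

The derivation of (1) uses Lemma 4.3 of [1], whose denominator is positive only when $d_\Pi<\epsilon^2(1-\gamma)^4\delta/(SA)$. By (2), this whole range lies below $d^*$, where accuracy $\epsilon$ requires no exploration.

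We next let the radius and the mass vary separately.

**Theorem 4.3.** *Let $\bar\epsilon\le c$, $\delta\le1/200$ and $m\in(0,1]$.*

*(a) If $m>1/2$ and $d\le d^*$, then $N(d,m)=0$.*

*(b) If $d\le(1-\eta)d^*/4$, then*
$$N(d,m)=\tilde O\!\left(\frac1{\eta^2\,m\,\epsilon^2(1-\gamma)^3}\right),$$
*where only logarithms of $1/m$ and $1/\delta$ are hidden. If $m\le c$ and $S,A\ge C$, then already $N(0,m)\ge c\min\{A,1/m\}/(\epsilon^2(1-\gamma)^3)$.*

*(c) If $d\le(1-\eta)d^*$, then $N(d,m)=\tilde O\big(S/(\eta^2m\,\epsilon^2(1-\gamma)^6)\big)$, with no dependence on $A$.*

*(d) If $m\le1/2$, $d\ge(1+\eta)d^*/4$, $S\ge C$ and $A\ge2$, then*
$$N(d,m)\ge cS\left(1+\frac{e^{-C\sqrt{\ln S}}}{\epsilon^2(1-\gamma)^2}\right).$$

*(e) If $d\ge(1+\eta)d^*$ and $S,A\ge C$, then $N(d,m)\ge cSA/(\epsilon^2(1-\gamma)^3)$, even for $m=1$.*

Together with MoRMax, this determines the growth in $S$ and $A$ when the other parameters are fixed as above.

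| Radius, outside a factor $1\pm\eta$ of the boundaries | $m>1/2$ | $m\le1/2$ |
|---|---|---|
| $d<d^*/4$ | $0$ | $O(1)$ |
| $d^*/4<d<d^*$ | $0$ | $\tilde\Theta(S)$ |
| $d>d^*$ | $\tilde\Theta(SA)$ | $\tilde\Theta(SA)$ |

Part (b) also shows that, given enough actions, the cost is exponential in the quantity $-\ln m$ that enters the radius.

Finally, suppose that lifelong learning has succeeded completely, so that the prior is the task distribution.

**Theorem 4.4.** *Consider priors for which $d_\Pi(q)\le d$ for $\Pi$-almost every $q$, and draw the task $q$ from $\Pi$.*

*(a) If $0<d\le4d^*$, some learner makes no mistakes with probability at least $1-3\sqrt{Sd}$.*

*(b) If $d\ge4(1+\eta)d^*$, $\bar\epsilon\le c$ and $S,A\ge C$, then for some reward function and some such prior, every learner makes at least $cSA/(\epsilon^2(1-\gamma)^3)$ mistakes with probability at least $3/5$.*

For fixed $S$, the failure probability in (a) tends to zero with $\epsilon$.

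### 4.2 Learners below the Thresholds

We start with a standard consequence of Pinsker's inequality.

**Lemma 4.5.** *If $\mathrm{KL}(q_{s,a}\|p_{s,a})\le d$ on every row used by a stationary policy $\mu$, then $\|V_q^\mu-V_p^\mu\|_\infty\le\Delta(d)$.*

*Proof.* The laws of the first $t$ transitions have KL divergence at most $td$. The expected rewards at time $t$ therefore differ by at most $\sqrt{td/2}$. Sum with weights $\gamma^t$. ∎

*Proof of Theorems 4.3(a) and 4.1(a).* Let $\mathcal C(s,a)$ be the set of distributions $u$ with $\Pi\{p:\mathrm{KL}(u\|p_{s,a})\le d\}\ge m$. It contains $q_{s,a}$. It is compact, by lower semicontinuity of KL and the reverse Fatou lemma. Solve
$$U(s)=\max_a\max_{u\in\mathcal C(s,a)}\big[R(s,a)+\gamma\,u\cdot U\big],$$
and follow a maximizing policy $\mu$, with maximizing rows $u_s$. By monotonicity, $U\ge V_q^*$.

Two sets of prior mass greater than $1/2$ intersect. So for each $s$ there is a row $p_s$ with $\mathrm{KL}(u_s\|p_s)\le d$ and $\mathrm{KL}(q_{s,\mu(s)}\|p_s)\le d$. Two applications of Lemma 4.5 give $U-V_q^\mu\le2\Delta(d)\le\epsilon$.

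For Theorem 4.1(a), (2) gives $d^*\le3/8$, so $e^{-d}>1/2$. Only the row marginals of $\Pi$ were used. ∎

*Proof of Theorem 4.3(c).* Draw $K=\lceil m^{-1}\ln(3/\delta)\rceil$ models from $\Pi$, with optimal policies $\mu_1,\dots,\mu_K$. With probability at least $1-\delta/3$, some sample satisfies $D(q\|p_i)\le d$. By Lemma 4.5, its policy is within $2\Delta(d)\le(1-\eta/2)\epsilon$ of optimal at every state. Run MoRMax with accuracy $\eta\epsilon/2$ and failure probability $\delta/2$, allowing only the $K$ actions $\mu_i(s)$ at state $s$. ∎

As in BOSS [2], the *merged MDP* of a set of models lets the planner choose, at each state, both an action and the model that supplies its row.

*Proof of Theorem 4.4(a).* Draw $K=\lceil\sqrt{S/d}\rceil$ models. Follow an optimal policy $\mu$ of their merged MDP forever, and let $U$ be its value there.

The models $q,p_1,\dots,p_K$ are exchangeable. An optimal deterministic policy for the merger of all $K+1$ uses at most $S$ of them, and deleting an unused model leaves the optimal value unchanged. Hence deleting $q$ changes that value with probability at most $S/(K+1)$. Otherwise $U\ge V_q^*$.

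With probability at least $1-Kd$, every sample satisfies $D(q\|p_i)\le d$. In that case $U-V_q^\mu\le\Delta(d)\le\epsilon$. Finally, $S/(K+1)+Kd\le3\sqrt{Sd}$ whenever the claim is nontrivial. ∎

Removing the dependence on $S$ requires discarding whole models. We test two models against each other only on rows where no distribution is close to both.

**Algorithm 1 (merging with pairwise tests).**

1. Draw $p_1,\dots,p_K$ from $\Pi$, with $K=\lceil m^{-1}\ln(3/\delta)\rceil$.
2. For each $(s,a)$, let $\mathcal B_i=\{u:\mathrm{KL}(u\|(p_i)_{s,a})\le d\}$ and
$$w_{ij}(s,a)=1-\max_{u\in\mathcal B_i,\,u'\in\mathcal B_j}\sum_{s'}\sqrt{u(s')u'(s')}.$$
Choose positive functions $\psi_{ij}(\cdot\mid s,a)=1/\psi_{ji}(\cdot\mid s,a)$ with $u\cdot\psi_{ij}\le e^{-w_{ij}(s,a)}$ for all $u\in\mathcal B_i$.
3. Maintain $E_{ij}(t)=\prod_{r<t}\psi_{ij}(s_{r+1}\mid s_r,a_r)\,e^{w_{ij}(s_r,a_r)}$. Discard model $i$ once $E_{ij}\ge3K/\delta$ for some $j$.
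4. Follow an optimal deterministic policy of the merger of the remaining models, replanning only after a discard. If no model remains, take any fixed action.

**Proposition 4.6.** *If $d\le(1-\eta)d^*/4$, $\bar\epsilon\le\eta/40$ and $\Pi$ is $(d,m)$-close to $q$, then with probability at least $1-\delta$ Algorithm 1 makes*
$$O\!\left(\frac{K\ln(3K/\delta)\ln(3/\delta)}{\eta^2\epsilon^2(1-\gamma)^3}\right)$$
*mistakes.*

This is the upper bound in Theorem 4.3(b). Appendix A gives the proof, including the existence of the tests.

### 4.3 Hard Tasks above the Thresholds

Pinsker's inequality is nearly tight when the likelihood ratio takes two values, placed symmetrically and close to one. To make Lemma 4.5 tight, we need this at all relevant times together. We therefore tilt a chain by a martingale whose sign is random but whose magnitude is nearly deterministic.

**Lemma 4.7 (ladders).** *For every $\kappa\in(0,1]$ there is an integer $n$ such that the following holds for all $\gamma\in[1/2,1)$. Put $k=n^2$ and $\alpha=\min\{1,n/H\}$. Give state $x\in\{-k,\dots,k\}$ the reward $R(x)=(1+\operatorname{sgn}x)/2$. A* pass *starts at the* base *$0$ and ends at the first time $\tau$ with $|x_\tau|=k$. There are kernels $Q_v$, for $|v|\le H/(8k)$, with these properties.*

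*(i) From $|x|<k$, the chain stays put with probability $1-\alpha$ and otherwise moves to one of $\pm(|x|+1)$.*

*(ii) $\mathbb E_v\sum_{t\le\tau}\gamma^t\big(R(x_t)-\tfrac12\big)=v$.*

*(iii) On each row,*
$$\mathrm{KL}(Q_v\|Q_{v'})\le4(1+\kappa)\,d^*\,\frac{(v-v')^2}{\epsilon^2},\qquad\mathrm{TV}(Q_v,Q_{v'})\le\frac{8n|v-v'|}{H^2}.$$

*(iv) Under $Q_0$, $\operatorname{sgn}x_\tau$ is uniform. The law of a pass under $Q_v$ has density $1+\lambda v\operatorname{sgn}x_\tau$ with respect to its law under $Q_0$, for some $0<\lambda\le8n/H$ independent of $v$.*

The proof is in Appendix B. Parts (ii) and (iii) show that the coefficient of $\sqrt d$ in Lemma 4.5 is optimal for every $\gamma\ge1/2$.

Now take $B$ ladders, with $B(2k+1)\le S$ and any spare states unreachable. Start at a base. From each state $\pm k$, move to the base of a uniformly random ladder. Put $v=(1+\kappa)\epsilon/2$. For a vector of actions $\mathbf g=(g_1,\dots,g_B)$, define the model $q^{\mathbf g}$ as follows: in ladder $b$, action $g_b$ uses $Q_v$ and every other action uses $Q_{-v}$.

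**Proposition 4.8.** *There are $c,C>0$, depending only on $\kappa$, such that the following holds if $\bar\epsilon\le c$ and $C\le A'\le A$. When $\mathbf g$ is uniform on $\{1,\dots,A'\}^B$, every learner makes at least $cBA'/d^*$ mistakes on $q^{\mathbf g}$ with probability at least $3/5$.*

The proof is in Appendix C.

*Proof of the lower bounds in Theorems 4.1(b), 4.3(b,e) and 4.4(b).* Take $\kappa=\eta/7$, so that $(1+\kappa)^3\le1+\eta$. Take $A'=A$ and $B=\lfloor S/(2k+1)\rfloor$. Let $p^0$ use $Q_0$ for every action, and put $d_0=(1+\eta)d^*$. Lemma 4.7(iii) gives
$$D(q^{\mathbf g}\|p^0)\le d_0,\qquad D(q^{\mathbf g}\|q^{\mathbf g'})\le4d_0.$$
Let $\Pi_1$ be uniform on the models $q^{\mathbf g}$. Apply Proposition 4.8 and (2) with these priors:

- the point mass at $p^0$, for Theorem 4.3(e);
- the mixture of that point mass, with weight $e^{-d_0}$, and $\Pi_1$, for Theorem 4.1(b);
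- $\Pi_1$, for Theorem 4.4(b).

For Theorem 4.3(b), use $\Pi_1$ with $B=1$ and $A'=\min\{A,\lfloor1/m\rfloor\}$. ∎

Theorem 4.3(d) needs a different arrangement. Two models recommend opposite actions, and one of them is close to the truth on every row. Its small errors are chosen so that, across states, the data support the two models equally. Appendix D gives the construction.

## 5 Conclusion and Discussion

In the worst case, a smaller prior-mass radius does not buy a proportional saving. Exploration is unnecessary up to $d^*$, and slightly above $d^*$ it obeys a lower bound of the prior-free order. A guaranteed mass of at most one half adds a threshold at $d^*/4$. A prior equal to the task distribution moves the jump to $4d^*$ as $\epsilon\to0$.

These are minimax statements over priors. They do not exclude gradual gains for particular families, such as Dirichlet priors, and they do not bear on the experiments in [1]. In the middle phase we have determined the growth in $S$ and $A$, but not the joint rate in $S$, $\epsilon$, $\gamma$ and $m$. We have also not optimized the dependence on $\eta$.

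## A Proof for Proposition 4.6

**The tests exist.** If $w_{ij}=0$, take $\psi=1$. Otherwise note that
$$\sum\sqrt{uu'}=\inf_{\psi>0}\tfrac12(u\cdot\psi+u'\cdot\psi^{-1}).$$
The expression being minimized is convex in $\psi$ and linear in $(u,u')$, and $\mathcal B_i\times\mathcal B_j$ is compact and convex. Since $1-w_{ij}<e^{-w_{ij}}$, Sion's minimax theorem gives a $\psi$ with
$$\max_{\mathcal B_i}u\cdot\psi+\max_{\mathcal B_j}u'\cdot\psi^{-1}\le2e^{-w_{ij}}.$$
Rescale $\psi$ so that both maxima equal their geometric mean.

**A budget for disagreement.** With probability at least $1-\delta/3$, some sample $p_*$ satisfies $D(q\|p_*)\le d$. Condition on such samples. Each $E_{*j}$ is a nonnegative supermartingale starting at one. By Ville's inequality, $p_*$ is ever discarded with probability at most $\delta/3$.

Set $I_t=0$ if $p_*$ was discarded before step $t$. Otherwise set $I_t=1$ if transition $t$ causes a discard. In the remaining case set $I_t=w_{i*}(s_t,a_t)$, where $i$ is the model that the merged policy selects at $s_t$.

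We have $E_{i*}E_{*i}=\exp(2\sum_r w_{i*}(s_r,a_r))$. So this sum stays below $\ln(3K/\delta)$ while both models remain. On every trajectory, therefore,
$$\sum_tI_t\le Z:=K\big(1+\ln(3K/\delta)\big).$$
Put $Y_t=\mathbb E[\sum_r\gamma^rI_{t+r}\mid\mathcal F_t]$ and $\beta=(\eta/96)^2$.

**Claim.** *If $p_*$ remains at time $t$ and $Y_t\le\beta\bar\epsilon^2$, then $t$ is not a mistake.*

Let $\mu$ be the current policy and $i(s)$ its selected model. Put $w(s)=w_{i(s)*}(s,\mu(s))$. Define five Markov chains by their rows at $(s,\mu(s))$:

- $P_0$ uses the row of $p_{i(s)}$;
- $P_1$ and $P_2$ use rows in $\mathcal B_{i(s)}$ and $\mathcal B_*$, respectively, that attain the maximum defining $w(s)$;
- $P_3$ uses $p_*$, and $P_4$ uses $q$.

Let $\mathbb P_j$ be the law of $(T,x_0,\dots,x_T)$ under $P_j$ from $x_0=s_t$. The corresponding value is $v_j=H\,\mathbb E_jR(x_T,\mu(x_T))$. Merging gives $v_0\ge V^*_{p_*}(s_t)\ge V^*_q(s_t)-\Delta(d)$. Applying Lemma 4.5 to the pairs $(P_1,P_0)$, $(P_2,P_3)$ and $(P_4,P_3)$ then gives
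$$V_q^*(s_t)-v_4\le4\Delta(d)+H\,\mathrm{TV}(\mathbb P_1,\mathbb P_2).\tag{3}$$

Let $W=\sum_{r<T}w(x_r)$ and $f=\min\{1,W/\beta\}$. The learner follows $P_4$ until the next discard, and a discard contributes $1$ to the sum of the $I$'s. Coupling the two processes yields
$$V_t\ge v_4-HY_t,\qquad\mathbb E_4f\le Y_t/\beta\le\bar\epsilon^2.\tag{4}$$

Write $h(\mathbb P,\mathbb P')=\|\sqrt{\mathbb P}-\sqrt{\mathbb P'}\|_2$, so that $\mathrm{TV}\le h\le\sqrt{\mathrm{KL}}$. Passing through $\mathbb P_3$ and using (2) gives $h(\mathbb P_2,\mathbb P_4)\le2\sqrt{dH}\le2\bar\epsilon$. By the triangle inequality,
$$\sqrt{\mathbb E_2f}\le\sqrt{\mathbb E_4f}+h(\mathbb P_2,\mathbb P_4)\le3\bar\epsilon.$$

Let $\mathbb P'$ use $P_1$ at step $r$ if $\sum_{r'\le r}w(x_{r'})\le\beta$, and $P_2$ otherwise. Over the steps $r<T$ at which it uses $P_1$, put $W'=\sum w(x_r)$ and $\Lambda=\prod(1-w(x_r))$. Then $W'\le\beta f\le1/2$ and $\Lambda\ge1-W'$. Also, $\sqrt{\mathbb P'\mathbb P_2}/\Lambda$ is a probability measure, because each of its transition rows sums to one. With $h'=h(\mathbb P',\mathbb P_2)$, Cauchy–Schwarz gives
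$$h'^2=2\sum\sqrt{\mathbb P'\mathbb P_2}\,(\Lambda^{-1}-1)\le4\sum\sqrt{\mathbb P'\mathbb P_2}\,W'\le4\mathbb E_2W'+4h'\sqrt{\mathbb E_2W'/2}.$$
Solving the quadratic gives $h'\le4\sqrt{\mathbb E_2W'}\le12\sqrt\beta\,\bar\epsilon$.

The laws $\mathbb P_1$ and $\mathbb P'$ agree on $\{W\le\beta\}$. Hence $\mathrm{TV}(\mathbb P_1,\mathbb P')\le\mathbb P'(W>\beta)\le\mathbb E_2f+h'$, and so
$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le9\bar\epsilon^2+24\sqrt\beta\,\bar\epsilon.$$
Combining this with (3) and (4),
$$V_q^*(s_t)-V_t\le\epsilon\big(\sqrt{1-\eta}+10\bar\epsilon+24\sqrt\beta\big)\le\epsilon,$$
which proves the claim.

**Counting.** Call $t$ *flagged* if $Y_t>\beta\bar\epsilon^2$. For every stopping time $\sigma$, we have $\mathbb E[\sum_{t\ge\sigma}Y_t\mid\mathcal F_\sigma]\le HZ$. The conditional expected number of flagged steps from $\sigma$ onward is thus at most $\bar N=HZ/(\beta\bar\epsilon^2)$.

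By Markov's inequality, each further block of $\lceil2\bar N\rceil$ flagged steps is completed with conditional probability at most $1/2$. So with probability at least $1-\delta/3$, at most $\lceil2\bar N\rceil\lceil\log_2(3/\delta)\rceil$ steps are flagged. Adding the three failure probabilities finishes the proof. ∎

## B Proof for Lemma 4.7

Let $M(x)=\operatorname{sgn}(x)\sqrt{|x|}$. From $|x|=j<k$, let $Q_0$ stay put with probability $1-\alpha$ and move to $\pm(j+1)$ with probability
$$\frac\alpha2\left(1\pm\frac{M(x)}{\sqrt{j+1}}\right).$$
Given a move, the increment of $M$ has mean $0$ and second moment $1$. The chain is symmetric under $x\mapsto-x$.

Put $\Gamma=\mathbb E_0\sum_{t\le\tau}\gamma^t\sqrt{|x_t|}$. Given $T$, let $J$ be binomial with parameters $(T,\alpha)$. Then $\Gamma\ge H\,\mathbb E[\sqrt J;J<k]$. For $T\ge1$ we have $|\sqrt J-\sqrt{\alpha T}|\le|J-\alpha T|/\sqrt{\alpha T}$. It follows that
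$$\mathbb E|\sqrt J-\sqrt{\alpha T}|\le\sqrt{1-\alpha}.$$
Also $\mathbb E[\sqrt J;J\ge k]\le\mathbb EJ/n\le\alpha H/n$. By the choice of $\alpha$, both error terms are at most $\sqrt{\alpha H/n}$. Using (2),
$$\Gamma\ge(1-5/\sqrt n)\sqrt\alpha\,G.\tag{5}$$
Since $\alpha H\ge2$, taking $n\ge100$ also gives $\Gamma\ge H/4$.

For $|v|\le H/(8k)$, set $\theta=2v/\Gamma$, so that $|\theta M|\le1/n$. Define
$$Q_v(y\mid x)=Q_0(y\mid x)\,\frac{1+\theta M(y)}{1+\theta M(x)}.$$
This is a kernel because $M$ is a martingale under $Q_0$, and it satisfies (i).

The likelihood ratio of a path up to time $t\le\tau$ telescopes to $1+\theta M(x_t)$. This proves (iv), with $\lambda=2n/\Gamma$. By symmetry it also gives
$$\mathbb E_v[R(x_t)-\tfrac12;\,t\le\tau]=\tfrac\theta2\,\mathbb E_0[\sqrt{|x_t|};\,t\le\tau].$$
Summing with weights $\gamma^t$ proves (ii).

For (iii), observe that
$$Q_v(y\mid x)-Q_{v'}(y\mid x)=Q_0(y\mid x)\,\frac{(\theta-\theta')(M(y)-M(x))}{(1+\theta M(x))(1+\theta'M(x))}.$$
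Hence $\mathrm{TV}\le\alpha|\theta-\theta'|\le8n|v-v'|/H^2$. Taylor's theorem gives $\mathrm{KL}(u\|u')\le\sum(u-u')^2/(2\min\{u,u'\})$. Together with (5), this yields
$$\mathrm{KL}(Q_v\|Q_{v'})\le\big(1+O(n^{-1})\big)\frac{\alpha(\theta-\theta')^2}{2}\le\big(1+O(n^{-1/2})\big)\frac{2(v-v')^2}{G^2},$$
with absolute implied constants. Since $2/G^2=4d^*/\epsilon^2$, it suffices to take $n$ large in terms of $\kappa$. ∎

## C Proof for Proposition 4.8

Fix a ladder $b$ and all coordinates of $\mathbf g$ other than $g_b$. Write $\mathbb P_a$ for the law when $g_b=a$, and $\mathbb P_0$ for the law when every action in ladder $b$ uses $Q_{-v}$. A *play* is an action taken in ladder $b$ at a state with $|x|<k$.

**Avoiding a mistake requires the good action.** Under $\mathbb P_a$, let $I_t$ indicate a play of $a$ at time $t$, and put $Y_t=\mathbb E_a[\sum_r\gamma^rI_{t+r}\mid\mathcal F_t]$. Suppose that $s_t$ is the base of ladder $b$.

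Let $f(x)$ be the expected discounted sum of $R-\frac12$ from $x$ to the end of a pass under $Q_{-v}$. Then $f(0)=-v$ and $|f|\le H/2$. By Lemma 4.7(iii) and $v\le\epsilon$, we have $|(Q_v-Q_{-v})f|\le16n\epsilon/H$. Telescoping the Bellman equation for $f$ shows that the learner's expected discounted sum of $R-\frac12$ over the rest of the pass is at most $-v+16n\epsilon Y_t/H$.

Playing $a$ throughout the pass gives $v$. Actions affect neither the law of the duration nor the next ladder. Comparing with the policy that plays $a$ and then continues optimally gives
$$V^*(s_t)-V_t\ge(1+\kappa)\epsilon-16n\epsilon Y_t/H.$$
With $\zeta=\kappa/(16n)$, a step at the base is therefore a mistake unless
$$Y_t\ge\zeta H.\tag{6}$$

**The good action is rarely played.** Put
$$L=\left\lfloor\frac{\alpha A'}{6400\,k\,d^*}\right\rfloor,\qquad z=\frac{\zeta L}{160\alpha}.$$
By (2), $\alpha/d^*\ge2/(3\bar\epsilon^2)$. So $L\ge320n/\zeta$ when $c$ is small.

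Let $\sigma$ be the time at which the $L$-th pass through ladder $b$ ends. It is almost surely finite. Let $Z_a$ count the plays of $a$ before $\sigma$. Then $\sum_a\mathbb E_0Z_a\le Lk/\alpha$.

Each row satisfies $\mathrm{KL}(Q_{-v}\|Q_v)\le32d^*$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le32d^*\,\mathbb E_0Z_a$ for the history up to $\sigma$. The Markov, Pinsker and Jensen inequalities give
$$\frac1{A'}\sum_{a\le A'}\mathbb P_a(Z_a>z)\le\frac{160k}{\zeta A'}+\sqrt{\frac{16d^*Lk}{\alpha A'}}\le\frac1{10},$$
provided that $A'\ge3200k/\zeta$.

**Many steps are mistakes.** Let $\sigma'$ be the earlier of $\sigma$ and the first $t$ with $\sum_{r<t}I_r>z$. Splitting the plays at $\sigma'$ gives
$$\mathbb E_a\sum_{t<\sigma'}Y_t\le H(z+1)+H^2\le H(z+2H).$$
By (6) and Markov's inequality, with probability at least $19/20$ the number of steps at the base before $\sigma'$ that are not mistakes is at most
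$$20(z+2H)/\zeta\le L/(4\alpha).$$
Here we used $H\le n/\alpha$. If $Z_a\le z$, then $\sigma'=\sigma$.

The total number of steps at the base before $\sigma$ is a sum of $L$ independent geometric variables of mean $1/\alpha$. By Chebyshev's inequality, it is at least $L/(2\alpha)$ with probability at least $1-4/L\ge19/20$.

Averaging over $\mathbf g$, ladder $b$ thus contributes at least $L/(4\alpha)$ mistakes with probability at least $4/5$. The expected fraction of ladders for which this fails is at most $1/5$. So with probability at least $3/5$, it holds for at least half of them. The total is then at least $BL/(8\alpha)\ge cBA'/d^*$. ∎

## D Proof for Theorem 4.3(d)

Take $\kappa=\eta/10$, so that $(1+\kappa)^5\le1+\eta$, and put $v=(1+\kappa)\epsilon/2$.

**A distribution whose sign is hard to detect.** For each integer $\ell\ge1$, there is a random variable $\xi\in[-\kappa v,v]$ with
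$$\rho:=\Pr(\xi=v)\ge(\kappa/7)^\ell,\qquad\mathbb E\xi^r=0\ \text{ for all odd }r\le\ell.$$
To construct it, take nodes $b_i=\kappa vi/\ell$ for $0\le i\le\ell$. Lagrange interpolation gives weights $c_i$ with $\sum_ic_ib_i^r=v^r$ for $r\le\ell$, and
$$\sum_i|c_i|\le\sum_i\frac{(\ell/\kappa)^\ell}{i!\,(\ell-i)!}\le(2e/\kappa)^\ell.$$
Put weight $1$ at $v$ and weight $|c_i|$ at $-\operatorname{sgn}(c_i)b_i$, and normalize.

**The tasks.** Arrange $B=\lfloor S/(4k+3)\rfloor$ stages in a cycle. Each stage has two ladders and an entry state of reward $1/2$. Start at the first entry. At an entry, action 1 uses the base row of the first ladder, and every other action uses the base row of the second. Actions have no effect inside a ladder, and its states $\pm k$ lead to the next entry.

For a vector $z$, the ladders of stage $j$ use $Q_{z_j}$ and $Q_{-z_j}$. The prior gives mass $1/2$ to each of the two constant vectors $z\equiv\pm(1-\kappa)v/2$.

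The true task has $z_j=\omega\xi_j$, where $\omega$ is a uniform sign and the $\xi_j$ are independent copies of $\xi$. Each $z_j$ is within $(1+\kappa)^2\epsilon/4$ of $\omega(1-\kappa)v/2$. By Lemma 4.7(iii), the prior is $\big((1+\eta)d^*/4,\,1/2\big)$-close to every such task.

Call a decision *wrong* if it selects the second ladder when $\omega=1$, or the first when $\omega=-1$. By Lemma 4.7(i,ii), a wrong decision at a stage with $\xi_j=v$ loses at least $2v>\epsilon$, so it is a mistake. Let $X$ count these decisions in the first $L$ laps.

**The learner cannot determine $\omega$.** By Lemma 4.7(iv), these laps can be simulated from $L$ independent $\pm1$ coins of mean $\lambda z_j$ for each stage $j$. On each pass, use the next coin as the final sign, negating it if the second ladder was chosen. Then draw the path from $Q_0$ conditioned on that sign. Given the coins, this simulation does not depend on $z$.

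Put $y=L(\lambda v)^2$ and assume $y\le1/32$. Given $\omega$, the coins $\sigma_1,\dots,\sigma_L$ of one stage have density $\mathbb E\prod_i(1+\omega\lambda\xi\sigma_i)$ with respect to fair coins. By Cauchy–Schwarz and Parseval, the total variation between the laws for $\omega=1$ and $\omega=-1$ is at most
$$\Big(\sum_{r\text{ odd}}\binom Lr(\lambda^r\,\mathbb E\xi^r)^2\Big)^{1/2}\le y^{(\ell+1)/2}.$$
It is zero if $L\le\ell$. For a stage conditioned on $\xi_j=v$, the same calculation gives at most $\sqrt{2y}\le1/4$.

We use two choices of parameters:
$$\ell=L=1,\qquad\text{or}\qquad\ell=\lceil\sqrt{\ln S}\rceil,\quad L=\left\lfloor\frac{B^{-2/(\ell+1)}}{32(\lambda v)^2}\right\rfloor.$$
Both satisfy $y\le1/32$, since $\lambda v\le8n\bar\epsilon$. Both satisfy $\rho B\ge1$ when $S\ge C$.

In either case, condition on $\xi_j=v$ and sum the distances over the stages. The laws of the whole record for $\omega=\pm1$ are then within total variation $1/4+1/32<1/2$. So each decision at stage $j$ is wrong with conditional probability at least $1/4$. It follows that
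$$\mathbb EX\ge\rho BL/4,\qquad\mathbb EX^2\le L^2\,\mathbb E\big(\#\{j:\xi_j=v\}\big)^2\le2(\rho BL)^2.$$
The Paley–Zygmund inequality gives $\Pr(X\ge\rho BL/8)\ge1/128>\delta$. The same bound then holds for some fixed task.

The first choice gives $N(d,m)\ge cS$. The second gives $N(d,m)\ge cSe^{-C\sqrt{\ln S}}/\bar\epsilon^2$ if $L\ge1$. If $L=0$, that bound follows from the first. ∎

**Judging a step before its action is drawn.** The proof above is the only one that uses $a_t\in\mathcal F_t$. Without that convention, a learner may hedge between the two ladders. The lower bound $cS$ still holds at the same threshold if $m\le1/F$ and $A\ge F$, where $F=\lceil4/\kappa\rceil$.

To see this, use $F$ ladders per stage and take $\ell=L=1$. Let $\omega$ be uniform on $\{1,\dots,F\}$. At stage $j$, give ladder $\omega$ the parameter $\xi_j$ and every other ladder $-\xi_j$. The prior is uniform on the $F$ models obtained by replacing each $\xi_j$ with $(1-\kappa)v/2$.

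Since $\mathbb E\xi=0$, the record before stage $j$ is independent of $(\omega,\xi_j)$. At least half of the ladders are selected with probability at most $2/F$. So with probability at least $\rho/2$, the loss at that entry is at least $2v(1-2/F)>\epsilon$. The same second-moment argument gives $cS$ mistakes with probability greater than $\delta$.
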